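# The Exact Number of Replicates for Estimating a Low Rank Non-stationary Spatial Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriging at $n$ sites is cheap when the covariance matrix is a nugget plus a term of rank $r$ built from known basis functions. Nandy, Lim and Maiti state that one realization suffices to estimate the nugget and the rows of the underlying Cholesky factor, while selecting $O(r)$ basis functions, when $r\asymp n^\gamma$ and $\gamma<2/15$. We determine what is attainable for every $0<\gamma<1$ and every number $T$ of realizations. From one realization, an explicit estimator makes no false selection, estimates the nugget efficiently, and estimates the rank at the minimax rate $\sqrt{r\log n}$. Three realizations are necessary and sufficient to find the rank exactly. The claim about the rows is false for every estimator, and we replace it by an exact threshold. Under a mild eigenvalue condition, which cannot be dropped, the number of realizations needed for relative error $\varrho<1$ in every row is

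$$T\sim\frac{r}{1-(1-\varrho)^{-2}\exp\{-2\varrho/(1-\varrho)\}}.$$

**Keywords.** Cholesky decomposition; Exact minimax constant; Fixed rank kriging; Nugget; Rank estimation.

## 1 Introduction

The best linear unbiased predictor (BLUP) of a spatial process depends on an unknown $n\times n$ covariance matrix. Fixed rank kriging (Cressie and Johannesson, 2008) makes prediction feasible, without stationarity, by representing the process through $r$ basis functions with correlated random coefficients. One must still choose the functions and estimate the covariance of their coefficients.

Several methods address these tasks. Tzeng and Huang (2015) choose the number of multi-resolution functions by AIC, and Krock et al. (2023) penalize the precision matrix of the coefficients. For longitudinal data, Bondell et al. (2010) and Ibrahim et al. (2011) select random effects by penalizing a Cholesky decomposition. The closest work is that of Nandy, Lim and Maiti, henceforth NLM, who put a group LASSO penalty on the rows of the Cholesky factor in the spatial model. Their Theorem 1 asserts consistency of every row in relative error, consistency of the nugget, and a selected set of size $O(r)$. It is stated for one realization and $r\asymp n^\gamma$, with $\gamma<2/(15+11\alpha)$ for some $\alpha>0$.

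Minimax theory is available for neighbouring problems. Cai, Ma and Wu (2015) find rates for estimation and rank detection in sparse spiked models, where the number of samples exceeds the support size. For one noisy observation of a deterministic $r$-sparse vector, Carpentier and Verzelen (2019) study estimation of $r$. In that model Comminges et al. (2021) show that the optimal rate for the noise variance is $n^{-1/2}\vee r/\{n(1+\log_+(r^2/n))\}$, which is slower than $n^{-1/2}$ when $\gamma>1/2$.

For the Cholesky factor itself, rescaling the columns of the sample factor goes back to James and Stein (1961), and Eaton and Olkin (1987) found the best equivariant rescalings for several invariant losses. Verzelen (2010) and Chen and Sanz-Alonso (2024) obtain rates when the factor of the precision matrix is exactly or approximately sparse. The factor in NLM is dense, and their row-wise loss is not invariant under the triangular group. To our knowledge its minimax value has not been determined.

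We find this value, including the constant, for all $T$ and all $0<\gamma<1$. We also obtain the optimal rate for the rank and an efficient estimator of the nugget, from one realization and under arbitrary correlation of the random effects. The upper bound for the rows uses column weights that equalize the risk, in the spirit of Pinsker (1980). The lower bound covers all estimators and rests on a hierarchical prior with bounded condition number, under which the latent variables remain conditionally Gaussian.

Section 2 gives the model and the estimator, and Section 3 the theorems. Section 4 describes the computation and Section 5 tabulates the threshold. Section 6 lists what remains open. Assumptions and proofs are in the appendices.

## 2 Screening and shrinkage for estimating a low rank covariance matrix

We observe independent vectors

$$X_t=\pi_t+\epsilon_t,\qquad \pi_t=R\alpha_t,\qquad \epsilon_t\sim N(0,\sigma^2I_n),\qquad t=1,\dots,T, \tag{1}$$

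collected in the $n\times T$ matrix $\mathbf X$. The $n\times L$ basis matrix $R$ is known, and so is a bound $\bar\sigma\ge\sigma$. The random effect $\alpha_t$ is independent of $\epsilon_t$ and vanishes outside an unknown set $A$ of size $r$. On $A$ it is $N(0,\Omega)$, with $\Omega$ positive definite. NLM treat the case $T=1$.

Let $\Phi=\operatorname{chol}(\Omega)$ be the lower triangular factor with positive diagonal. When comparing factors we pad them with zeros to size $L\times L$, and $\varphi_j$ denotes row $j$. The loss in Theorem 1 of NLM is

$$\ell(\hat\Phi)=\max_{j\in A}\frac{\|\hat\varphi_j-\varphi_j\|}{\|\varphi_j\|}.$$

As in that paper, $B_0$ is the union of $A$ and the set of non-zero rows of the estimate. We write $G=R'R$. For an index set $S$, $R_S$ is the matrix of columns in $S$, $G_S=R_S'R_S$, and $P_S$ is the projection on the span of those columns. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

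NLM minimize, over lower triangular $F$ with bounded entries and rows $F_j$, and over $s$,

$$Q(F,s)=X_1'(sI+RFF'R')^{-1}X_1+\log\det(sI+RFF'R')+\tau_n\sum_j\|F_j\|. \tag{2}$$

Their theory takes $L=n$, and their condition on the penalty implies $\tau_n=O(n^{4/15})$. Their Lemma 7 needs $\lambda_{\min}(X_1X_1'/n)$ to stay away from zero, but this matrix has rank one. The next result shows that a different estimator is needed.

**Proposition 1.** *Assume (A1)–(A3) of Appendix A, $T=1$, $L=n$ and $\tau_n=O(n^{1/3})$. Let $s$ range over $[s_-,\bar\sigma^2]$, where $0<s_-<\sigma^2$. Then any minimizer of (2) has $\hat s\to s_-$ in probability, and $\mathbb P(|B_0|\ge cn/\log n)\to1$ for some $c>0$.*

Our estimator is built from the function

$$H(u)=2\left(\frac1u+\log u-1\right),\qquad H'(u)=-\frac{2(1-u)}{u^2},$$

which decreases from $\infty$ to $0$ on $(0,1]$. Define $\varrho_*(x)$ by

$$H(1-\varrho_*(x))=-\log(1-x)\quad(0<x<1),\qquad \varrho_*(x)=1\quad(x\ge1). \tag{3}$$

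This function is continuous, strictly increasing on $(0,1]$, and satisfies $\varrho_*(x)\sim\sqrt x$ as $x\to0$.

The first two steps are standard hard thresholding and refitting. Let $U_j$ be row $j$ of $U=G^{-1}R'\mathbf X$, let $v_j=(G^{-1})_{jj}$, and put

$$\hat A=\{j:\|U_j\|^2>\bar\sigma^2v_j(2T+6\log n)\},\qquad \hat r=|\hat A|, \tag{4}$$

$$\hat{\mathbf a}=G_{\hat A}^{-1}R_{\hat A}'\mathbf X,\qquad \hat\sigma^2=\frac{\|(I-P_{\hat A})\mathbf X\|_F^2}{T(n-\hat r)},\qquad \hat\pi_t=P_{\hat A}X_t. \tag{5}$$

In the third step let $W=\hat{\mathbf a}\hat{\mathbf a}'-\mathbf 1\{T\ge2\hat r\}\,T\hat\sigma^2G_{\hat A}^{-1}$. If $T\ge\hat r+\sqrt{\hat r}$ and $W$ is positive definite, define on $\hat A\times\hat A$

$$\hat\Phi=\operatorname{chol}(W)D,\qquad D=\operatorname{diag}(d_k),\qquad d_k=\frac{u_k}{\sqrt{T-k+1}},\qquad H(u_k)=\log\frac{T-k+1}{T-\hat r}. \tag{6}$$

Otherwise put $\hat\Phi=n^{-1}I_{\hat r}$, which only records the selected set. The estimates may be defined arbitrarily when $\hat r\in\{0,n\}$.

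## 3 Main Result

Limits are taken as $n\to\infty$, and $T=T_n\ge1$ is arbitrary. The upper bounds hold along every parameter sequence that satisfies the assumptions with fixed constants, and hence uniformly.

**Theorem 1 (Selection, nugget, rows and prediction).** *Assume (A1)–(A3), with any $0<\gamma<1$.*

*(i) With probability at least $1-1/n$, $\hat A\subseteq A$, so that $|B_0|=r$. Moreover, $r-\hat r=O_p(\sqrt{r\log n})$ if $T=1$, $r-\hat r=O_p(\log n)$ if $T=2$, and $\mathbb P(\hat A=A)\to1$ if $T\ge3$.*

*(ii) $\sqrt{nT}(\hat\sigma^2-\sigma^2)$ converges in law to $N(0,2\sigma^4)$.*

*(iii) If (A4) holds, or if $T\le r$, then $\ell(\hat\Phi)\le(1+o_p(1))\,\varrho_*(r/T)$.*

*(iv) $\|\hat\pi_1-\pi_1\|^2=(1+o_p(1))\sigma^2r$. Under (A4), the BLUP computed from the true parameters has mean squared error $(1+o(1))\sigma^2r$.*

The variance in (ii) attains the Cramér–Rao bound. Indeed, with $\Xi=\operatorname{var}(X_1)$, the Fisher information for $\sigma^2$ when $\Phi$ is known is $T\operatorname{Tr}(\Xi^{-2})/2\le nT/(2\sigma^4)$. The next theorem shows that (i) and (iii) are also optimal.

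Let $\mathscr F_n$ be the set of factors satisfying (A1) and (A3). Let $\mathscr F_n(r,\kappa)$ be the subset with $A=\{1,\dots,r\}$ and $\lambda_{\min}(\Omega)\ge\kappa$. The suprema below range over all estimators, possibly randomized.

**Theorem 2 (Matching lower bounds).** *Let $R$ be any basis matrix satisfying (A2), let $\sigma$ be known, and fix $\varepsilon\in(0,1)$. In (a) and (b), let $r=r_n\le L$ satisfy (A1).*

*(a) If $\kappa_n\to0$, however slowly, then*

$$\sup_{\check\Phi}\ \inf_{\Phi\in\mathscr F_n(r,\kappa_n)}\mathbb P\{\ell(\check\Phi)\le(1-\varepsilon)\varrho_*(r/T)\}\longrightarrow0.$$

*(b) If $\kappa_nT\to0$, the same holds with $1$ in place of $\varrho_*(r/T)$.*

*(c) Let $T\in\{1,2\}$ and $L\ge n^{\gamma'}$ for some $\gamma'>\gamma$. Put $\psi_n=n^\gamma(n^{-\gamma}\log n)^{T/2}$. For every $\delta_n\to0$,*

$$\sup_{\check r}\ \inf_{\Phi\in\mathscr F_n}\mathbb P\{|\check r-r|\le\delta_n\psi_n\}\longrightarrow0.$$

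Solving (3) for $x$ shows exactly when the conclusion of NLM can be achieved. For $0<\varrho<1$ put

$$c(\varrho)=\left[1-(1-\varrho)^{-2}e^{-2\varrho/(1-\varrho)}\right]^{-1}.$$

**Corollary 1.** *Assume (A1)–(A3), fix $\varrho,\varsigma>0$, and let $\mathscr E=\{\ell(\hat\Phi)<\varrho,\ |\hat\sigma^2-\sigma^2|<\varsigma,\ B_0=A\}$.*

*(a) If $\varrho>1$ and $T=1$, then $\mathbb P(\mathscr E)\to1$.*

*(b) If $\varrho<1$, (A4) holds and $\liminf T/r>c(\varrho)$, then $\mathbb P(\mathscr E)\to1$.*

*(c) If $\varrho<1$, $\kappa_n\to0$ and $\limsup T/r<c(\varrho)$, then for every estimator the infimum of $\mathbb P(\mathscr E)$ over $\mathscr F_n(r,\kappa_n)$ tends to zero.*

In particular, with $T=1$ no estimator satisfies Theorem 1 of NLM for any $\varrho<1$. Over the classes with $\kappa_n\to0$ satisfying (A4), the rows can be estimated consistently if and only if $T/r\to\infty$. The minimax error is then $(1+o(1))\sqrt{r/T}$.

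### 3.1 Extension to a non-zero mean

**Theorem 3.** *Add a deterministic mean $m_t$ to (1).*

*(a) Let $m_t=Z_0\beta_t$, where $Z_0$ is known and has rank $o(n)$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of its range. If $O'R$ satisfies (A2), then Theorem 1(i)–(iii) holds for the estimator computed from $O'\mathbf X$ and $O'R$.*

*(b) Let $m_1=\dots=m_T$ be arbitrary, with $T\ge2$. Then Theorem 1(i)–(iii) holds, with $T-1$ in place of $T$, for the estimator computed from $T-1$ orthonormal contrasts of the realizations.*

## 4 Algorithm

The procedure has no penalty parameter and does not use $\gamma$, $\kappa_n$ or $\varrho$.

**Algorithm 1**

1. Compute $U$ and the $v_j$, and select $\hat A$ by (4).
2. Refit on $\hat A$ by (5), and form $W$.
3. If $T<\hat r+\sqrt{\hat r}$ or $W$ is not positive definite, return $\hat\Phi=n^{-1}I$.
4. Otherwise solve the $\hat r$ monotone scalar equations in (6), and return $\hat\Phi=\operatorname{chol}(W)D$.

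Step 1 costs $O(nL^2+nLT)$ operations, and the first term disappears for an orthogonal basis. The remaining matrix operations cost $O(n\hat r^2+n\hat rT)$.

## 5 Numerical investigation

We compare $c(\varrho)$ with what the ordinary sample factor, $d_k=T^{-1/2}$, requires. When $\Omega$ is a multiple of the identity and $r/T\to x<1$, fact (F4) of Appendix B shows that its last row has limiting squared relative error $x+(1-\sqrt{1-x})^2$. It therefore needs $T/r\ge(\varrho^2-\varrho^4/4)^{-1}$ in the limit. Table 1 evaluates the two formulas; no simulation is involved.

| $\varrho$ | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| Optimal, $c(\varrho)$ | 87.4 | 11.5 | 2.18 | 1.04 |
| Sample factor, at least | 100.3 | 16.3 | 4.27 | 2.07 |

Table 1: Limiting number of realizations per active basis function.

## 6 Discussion

One realization suffices to estimate the nugget efficiently, to estimate the rank up to a factor $1+o(1)$ and, under (A4), to predict at the observed sites as well as the BLUP. The nugget escapes the barrier at $\gamma=1/2$ for deterministic sparse vectors because only a small fraction of Gaussian effects fall near the noise level, whatever their correlation. Estimating the Cholesky factor requires more than $r$ realizations in the worst case.

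Three questions remain. When $T\asymp r$, a factor $\log^2n$ separates (A4) from the condition in Theorem 2(b). If $\lambda_{\min}(\Omega)$ exceeds a fixed known constant and $T\asymp r$, our upper bound applies but the optimal constant may be smaller. Finally, we do not treat bounded rank, or overcomplete bases, which (A2) excludes.

# Appendices

## A Assumptions

The following positive constants, together with $\sigma$ and $\bar\sigma$, are fixed.

**(A1)** $D_1n^\gamma\le r\le D_2n^\gamma$, with $D_1<D_2$ and $0<\gamma<1$.

**(A2)** $C_1n^\gamma\le\lambda_{\min}(G)\le\lambda_{\max}(G)\le C_2n^\gamma$. In particular, $L\le n$.

**(A3)** $\phi_1<\|\varphi_j\|<\phi_2$ for all $j\in A$.

**(A4)** $\lambda_{\min}(\Omega)\ge\kappa_n$, where $\kappa_nn^\gamma/\log^2n\to\infty$.

**Remark 1.** (A1)–(A3) are the assumptions of NLM for growing rank, with the range of $\gamma$ enlarged. They place no restriction on the correlations beyond positive definiteness.

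**Remark 2.** (A4) is used only for the rows when $T>r$, and for the comparison with the BLUP. Theorem 2(b) with $\kappa_n=0$ shows that, without such a condition, no number of realizations gives relative error below one uniformly.

## B Proofs of theorems and lemmas

The letters $c,C$ denote positive constants, "w.h.p." means with probability tending to one, and $\phi_0=(\phi_1+\phi_2)/2$. We pass to subsequences when distinguishing regimes of $T$. We use four standard facts.

**(F1)** For $y>0$, $\mathbb P(\chi_T^2>T+2\sqrt{Ty}+2y)\le e^{-y}$ (Laurent and Massart, 2000). Also $\mathbb P(\chi^2_T\le Ty)\le(ey)^{T/2}$, by Chernoff's bound.

**(F2)** A $b$-Lipschitz function $g$ of a standard Gaussian vector has $\operatorname{var}g\le b^2$ and $\mathbb P(g-\mathbb Eg>by)\le e^{-y^2/2}$ (Boucheron et al., 2013).

**(F3)** A $q\times T$ standard Gaussian matrix has norm at most $\sqrt T+\sqrt q+y$. If $q\le T$, its smallest singular value is at least $\sqrt T-\sqrt q-y$. Each bound fails with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001).

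**(F4)** (Bartlett decomposition; Muirhead, 1982.) If $Z$ is $r\times T$ standard Gaussian and $T\ge r$, then $B=\operatorname{chol}(ZZ')$ has independent entries, with $B_{kk}^2\sim\chi^2_{T-k+1}$ and $B_{ik}\sim N(0,1)$ for $i>k$.

**Lemma 1 (Equalizing weights).** *Let $T>r$ and define $u_k,d_k$ by (6) with $\hat r=r$. For all $i\le r$,*

$$(1-u_i)^2+\sum_{k<i}d_k^2\le\varrho_*(r/T)^2.$$

*Proof.* The $u_k$ increase, and $u_1=1-\varrho_*(r/T)$. For $k<r$,

$$(1-u_k)^2-(1-u_{k+1})^2=\int_{u_k}^{u_{k+1}}u^2\{-H'(u)\}\,du\ge u_k^2\log\frac{T-k+1}{T-k}\ge d_k^2.$$

Sum over $k<i$. □

**Lemma 2.** *Take $B$ as in (F4) and $D$ as in Lemma 1. For fixed unit vectors $f_1,\dots,f_r\in\mathbb R^r$, with probability at least $1-3/r$,*

$$\max_j\|f_j'(BD-I)\|\le\varrho_*(r/T)+\frac{1+4\sqrt{\log r}}{\sqrt{T-r}}.$$

*Proof.* Let $\bar B$ be $B$ with each $B_{kk}$ replaced by $\sqrt{T-k+1}$, and put $y=2\sqrt{\log r}$. By (F2), $\|B-\bar B\|\le1+y$ except with probability $2/r$.

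For a unit vector $f$ with coordinates $f(k)$, the coordinates of $f'(\bar BD-I)$ are independent Gaussian variables. They have means $f(k)(u_k-1)$ and variances $d_k^2\sum_{i>k}f(i)^2\le\|D\|^2$. Lemma 1 gives

$$\mathbb E\|f'(\bar BD-I)\|^2=\sum_if(i)^2\Big\{(1-u_i)^2+\sum_{k<i}d_k^2\Big\}\le\varrho_*(r/T)^2.$$

By (F2), all $r$ norms are at most $\varrho_*(r/T)+y\|D\|$ except with probability $1/r$. Finally, $\|D\|\le(T-r)^{-1/2}$. □

The next bound is known in essence (Edelman and Mascarenhas, 1995). We include a proof.

**Lemma 3.** *If $E$ is a symmetric $r\times r$ matrix with $\|E\|\le1/2$, then $\|\operatorname{chol}(I+E)-I\|\le3(2+\log_2r)\|E\|$.*

*Proof.* Let $\mathcal L(M)$ be the strictly lower part of $M$ plus half its diagonal. Repeated bisection splits the strictly lower part into $\lceil\log_2r\rceil$ layers, each made of submatrices with disjoint rows and columns. Hence $\|\mathcal L(M)\|\le(2+\log_2r)\|M\|$.

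For $\Theta_y=\operatorname{chol}(I+yE)$, differentiating $\Theta_y\Theta_y'=I+yE$ gives $\dot\Theta_y=\Theta_y\mathcal L\{\Theta_y^{-1}E(\Theta_y^{-1})'\}$. Integrate over $[0,1]$, using $\|\Theta_y\|^2\le3/2$ and $\|\Theta_y^{-1}\|^2\le2$. □

The rotation argument in the next lemma goes back to Stein (1956).

**Lemma 4 (Spherical priors).** *Fix $m$. Let $\theta=(\theta_1,\dots,\theta_m)$ have independent blocks, with $\theta_b$ uniform on the sphere of radius $\sqrt{\mu_b}$ in $\mathbb R^{q_b}$ and $q_b\to\infty$. Let $\mathcal Y$ be independent of $\theta$. Given $(\mathcal Y,\theta)$, let $w\sim N(M'\theta,V)$, where $M$ and $V\succ0$ are functions of $\mathcal Y$. Suppose that w.h.p.*

$$MV^{-1}M'\preceq J=\operatorname{diag}(J_bI_{q_b}).$$

*Here $\mu_b,J_b>0$ are deterministic and may depend on $n$. Then every estimator based on $(\mathcal Y,w)$ satisfies*

$$\|\check\theta-\theta\|^2\ge(1-o_p(1))\sum_b\left(\frac1{\mu_b}+\frac{J_b}{q_b}\right)^{-1}.$$

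*Proof.* On the stated event $\|J^{-1/2}MV^{-1/2}\|\le1$, so $V\succeq M'J^{-1}M$. Let $y=\theta+J^{-1/2}\xi$, with $\xi$ standard Gaussian. Then $w$ can be generated as $M'y$ plus conditionally independent $N(0,V-M'J^{-1}M)$ noise. We may therefore assume that $\check\theta$ depends only on $y$ and on independent randomness.

Let $\perp$ denote the component orthogonal to $y_b$. Given $y$ and that randomness, the law of $\theta_b$ is invariant under rotations fixing $y_b$. So $\theta_b^\perp$ has a uniform direction, and its squared cosine with any fixed non-zero vector orthogonal to $y_b$ has mean $1/(q_b-1)$. It follows that

$$\|\check\theta_b-\theta_b\|^2\ge\|\check\theta_b^\perp-\theta_b^\perp\|^2\ge(1-o_p(1))\|\theta_b^\perp\|^2.$$

Let $g\sim N(0,1)$ be the coordinate of $\xi_b$ along $\theta_b$, and let $h\sim\chi^2_{q_b-1}$ be the squared norm of the rest of $\xi_b$. Then

$$\|\theta_b^\perp\|^2=\frac{\mu_bh/J_b}{(\sqrt{\mu_b}+g/\sqrt{J_b})^2+h/J_b}=(1+o_p(1))\frac{\mu_bq_b/J_b}{\mu_b+q_b/J_b},$$

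because $2\sqrt{\mu_b/J_b}\le(\mu_b+q_b/J_b)/\sqrt{q_b}$. Sum over $b$. □

**Lemma 5 (A prior for the leading rows).** *Fix $\delta>0$, $0=t_0<\dots<t_m=x<1$ and $1=s_0>\dots>s_m>0$. Let $q_b/T\to t_b-t_{b-1}$, with $\sum_bq_b=r-1\to\infty$. Take $\theta$ as in Lemma 4, with $\mu_b=s_{b-1}-s_b$. Let $Z\in\mathbb R^{(r-1)\times T}$ and $z\in\mathbb R^T$ be standard Gaussian, with $\theta,Z,z$ independent, and put $w=Z'\theta+\sqrt{s_m}\,z$.*

*There is a random lower triangular matrix $\Psi$ with positive diagonal, independent of $(\theta,Z,z)$, with the following properties.*

*(a) Its row norms converge to $1$ in probability, uniformly over rows, and $\|\Psi^{-1}\|\le C$ w.h.p.*

*(b) The pair $(\mathcal Y,w)$, with $\mathcal Y=\Psi Z$, satisfies the hypotheses of Lemma 4 with*

$$J_b=T(j_b+\delta),\qquad j_b=\frac{\big(\sqrt{1-t_{b-1}}+\sqrt{t_b-t_{b-1}}\big)^2}{s_b}.$$

*Proof.* **Construction.** We use the regression form of the Cholesky decomposition (Pourahmadi, 1999). Fix $\zeta\in(0,1/2)$ and define recursively

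$$c_b=1+2\sum_{i<b}\Lambda_i,\qquad \Lambda_b=\frac{2c_b}{\zeta(1-\sqrt x)}.$$

Split the indices into consecutive blocks of sizes $q_b$. Let $\Gamma$ be strictly block lower triangular. Its part $\Gamma_b$ in block row $b$, to the left of the diagonal block, has independent $N(0,\Lambda_b^2/T)$ entries, independently over $b$. Put $\Psi^0=(I-\Gamma)^{-1}$ and $Y=\Psi^0Z$. In terms of block rows,

$$Y_b=Z_b+\Gamma_bY_{<b}. \tag{7}$$

By (F3), w.h.p. $\|\Gamma_b\|\le2\Lambda_b$ for all $b$. Since $\Gamma^m=0$, both $\|\Psi^0\|$ and $\|(\Psi^0)^{-1}\|$ are then bounded.

**Row norms.** Block row $b$ of $\Psi^0$ is $(\Gamma_b\Psi^0_{<b},I,0)$, where $\Psi^0_{<b}$ is the leading principal submatrix on the first $b-1$ blocks. Condition on that submatrix and apply (F2). W.h.p., every row of $\Gamma_b\Psi^0_{<b}$ has norm within $O(\sqrt{\log r/T})$ of $\Lambda_b\|\Psi^0_{<b}\|_F/\sqrt T$. By induction, the row norms in block $b$ converge uniformly to the constant $\nu_b$ given by

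$$\nu_b^2=1+\Lambda_b^2\sum_{i<b}(t_i-t_{i-1})\nu_i^2.$$

Thus $\Psi=\operatorname{diag}(\nu_b^{-1}I_{q_b})\Psi^0$ satisfies (a). Observing $\Psi Z$ is equivalent to observing $Y$.

**Conditional law.** Put $K_b=\Lambda_b^2Y_{<b}'Y_{<b}/T$, with $K_1=0$. Given all the pairs $(Z_i,Y_i)$ with $i<b$, the rows of $\Gamma_bY_{<b}$ are independent $N(0,K_b)$ vectors, independent of $Z_b$. The conditional law of $(Z_b,Y_b)$ therefore depends on the earlier pairs only through $Y_{<b}$.

It follows from (7) that, given $Y$, all rows of $Z$ are independent and Gaussian. Block $b$ has mean $M_b=Y_b(I+K_b)^{-1}$, and each of its rows has covariance $I-(I+K_b)^{-1}$. Stack the $M_b$ into $M$. Given $(Y,\theta)$, we have $w\sim N(M'\theta,V)$ with

$$V=s_mI+\sum_b\mu_b\{I-(I+K_b)^{-1}\}.$$

**Information bound.** Let $\Pi_b$ be the projection of $\mathbb R^T$ on the common row space of $Y_{\le b}$ and $Z_{\le b}$, with $\Pi_0=0$. The matrices $K_b$ and $\Pi_{b-1}$ have the same range. W.h.p. $\|(\Psi^0_{<b})^{-1}\|\le c_b$, so by (F3) the smallest singular value of $Y_{<b}$ is at least $\sqrt T(1-\sqrt x)/(2c_b)$. Hence the non-zero eigenvalues of $K_b$ are at least $\zeta^{-2}$, and

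$$V\succeq(1-\zeta^2)V_0,\qquad V_0=s_mI+\sum_b\mu_b\Pi_{b-1}.$$

The matrix $V_0$ acts as multiplication by $s_b$ on the range of $\Pi_b-\Pi_{b-1}$.

By (7), $M_b=\tilde Z_b+M_b\Pi_{b-1}$, where $\tilde Z_b=Z_b(I-\Pi_{b-1})$ has its rows in that range. Given $Y_{<b}$, the rows of $M_b\Pi_{b-1}$ are independent centred Gaussian vectors with covariance $(I+K_b)^{-1}\Pi_{b-1}\preceq\zeta^2I$. Applying (F3) conditionally gives, w.h.p.,

$$\|M_b\Pi_{b-1}\|\le2\zeta\sqrt T,\qquad \|\tilde Z_b\|^2\le T(s_bj_b+\zeta).$$

Consequently,

$$MV^{-1}M'\preceq(1-\zeta^2)^{-1}\big\{\operatorname{diag}(\tilde Z_b\tilde Z_b'/s_b)+C\zeta TI\big\},$$

where $C$ depends only on $m$ and $s_m$. A sufficiently small $\zeta$ gives (b). □

**PROOF OF PROPOSITION 1.** Let $F_0$ have first column $n^{-1/3}R^{-1}X_1$ and zeros elsewhere. Its largest entry is $o_p(1)$, so it is feasible w.h.p. Also $RF_0F_0'R'=n^{-2/3}X_1X_1'$.

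At $(F_0,s_-)$ the first term of (2) is at most $n^{2/3}$, and the second is $n\log s_-+O_p(\log n)$. The third is at most $C\|R^{-1}X_1\|_1=O_p(r+n^{1-\gamma/2})$. If $\hat\Xi$ is the fitted covariance matrix, then

$$X_1'\hat\Xi^{-1}X_1+n\log\hat s\le Q(F_0,s_-)\le n\log s_-+o_p(n).$$

Hence $\hat s\to s_-$ in probability, and $X_1'\hat\Xi^{-1}X_1=o_p(n)$.

The matrix $\hat\Xi$ acts as $\hat s$ on the range of $I-P_{B_0}$, and $A\subseteq B_0$. So $\|(I-P_{B_0})\epsilon_1\|^2\le\bar\sigma^2X_1'\hat\Xi^{-1}X_1=o_p(n)$. It follows that w.h.p.

$$\frac{n\sigma^2}2\le\|P_{B_0}\epsilon_1\|^2\le\frac{|B_0|\,\|R'\epsilon_1\|_\infty^2}{C_1n^\gamma}\le C|B_0|\log n.\qquad\square$$

**PROOF OF THEOREM 1.** *(i)* The variable $\|U_j\|^2$ has the law of $(\|\varphi_j\|^2+\sigma^2v_j)\chi_T^2$, and $v_j\le1/(C_1n^\gamma)$. Apply (F1) with $y=2\log n$, noting that $T+2\sqrt{Ty}+2y\le2T+3y$. Each $j\notin A$ is selected with probability at most $n^{-2}$, and there are at most $n$ such indices.

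For the missed set $A_-=A\setminus\hat A$, the lower tail bound in (F1) and (A3) give

$$\mathbb E|A_-|\le r(Cn^{-\gamma}\log n)^{T/2}.$$

This is $O(\sqrt{r\log n})$ for $T=1$, $O(\log n)$ for $T=2$, and $o(1)$ uniformly over $T\ge3$.

*(ii) and (iv).* Put $\mathbf a=G_A^{-1}R_A'\mathbf X$ and $\Delta=\|(P_A-P_{\hat A})\mathbf X\|_F^2$, and work on the event $\hat A\subseteq A$. If $T\ge3$, then $\Delta=0$ w.h.p.

If $T\le2$, the entries of $\mathbf a_j-U_j$, for $j\in A$, are centred Gaussian with variance $O(n^{-\gamma})$. Together with (4), this gives $\max_{j\in A_-}\|\mathbf a_j\|^2=O_p(n^{-\gamma}\log n)$. Moreover, $(P_A-P_{\hat A})\mathbf X=(I-P_{\hat A})R_{A_-}\mathbf a_{A_-}$. So in all cases

$$\Delta\le C_2n^\gamma\|\mathbf a_{A_-}\|_F^2=O_p(\sqrt r\log^{3/2}n).$$

This is both $o_p(\sqrt n)$ and $o_p(r)$. Now

$$\hat\sigma^2=\frac{\|(I-P_A)\mathbf X\|_F^2+\Delta}{T(n-r+|A_-|)},\qquad \|(I-P_A)\mathbf X\|_F^2\sim\sigma^2\chi^2_{T(n-r)},$$

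and $|A_-|=o_p(\sqrt n)$. The central limit theorem gives (ii).

Next, $\hat\pi_1-\pi_1=P_A\epsilon_1-(P_A-P_{\hat A})X_1$ and $\|P_A\epsilon_1\|^2\sim\sigma^2\chi^2_r$. This gives the first claim of (iv).

Under (A4), put $\eta=\sigma^2/(C_1n^\gamma\kappa_n)$, so that $\eta\log^2r\to0$. The BLUP has mean squared error $\operatorname{Tr}\{G_A(\Omega^{-1}+G_A/\sigma^2)^{-1}\}$. Since $\Omega^{-1}\preceq\eta G_A/\sigma^2$, this lies between $\sigma^2r/(1+\eta)$ and $\sigma^2r$.

*(iii)* Suppose first that $T<r+\sqrt r$. By (i), w.h.p. $\hat\Phi=n^{-1}I_{\hat r}$. Then $\ell(\hat\Phi)\le1+1/(n\phi_1)$, while $\varrho_*(r/T)\to1$.

In the other cases $\hat A=A$ w.h.p., so it suffices to study (6) with $A$ in place of $\hat A$. The columns of $\mathbf a$ are independent $N(0,\Phi(I+E)\Phi')$ vectors, where

$$E=\sigma^2\Phi^{-1}G_A^{-1}(\Phi^{-1})',\qquad \|E\|\le\eta.$$

Suppose that $r+\sqrt r\le T<2r$, and put $\Phi_\sigma=\Phi\operatorname{chol}(I+E)$. By Lemma 3, each row of $\Phi_\sigma$ is within relative distance $O(\eta\log r)=o(1)$ of the same row of $\Phi$. Also $\hat\Phi=\Phi_\sigma BD$, with $B$ as in (F4). Lemma 2, applied to the normalized rows of $\Phi_\sigma$, gives $\ell(\hat\Phi)\le\varrho_*(r/T)+o_p(1)$. This suffices because $\varrho_*(r/T)\ge\varrho_*(1/2)$.

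Suppose finally that $T\ge2r$. Write $\mathbf a=\Phi(Z+E^{1/2}N)$, with $Z$ and $N$ independent standard Gaussian matrices. Then $W=\Phi(ZZ'+F)\Phi'$, where

$$F=ZN'E^{1/2}+E^{1/2}NZ'+E^{1/2}(NN'-TI)E^{1/2}+T(1-\hat\sigma^2/\sigma^2)E.$$

Apply (F3) to the $2r\times T$ matrix obtained by stacking $Z$ and $N$. It shows that $\|ZN'\|$ and $\|NN'-TI\|$ are $O_p(\sqrt{rT})$. With (ii), we get $\|F\|=O_p(\sqrt{\eta rT})$.

For $B=\operatorname{chol}(ZZ')$, (F3) also gives $\|B\|=O_p(\sqrt T)$ and $\|B^{-1}\|=O_p(T^{-1/2})$. Apply Lemma 3 to $B^{-1}F(B^{-1})'$. W.h.p. $W$ is positive definite, and

$$\operatorname{chol}(W)=\Phi B(I+K),\qquad \|K\|=O_p\big(\sqrt{\eta r/T}\,\log r\big)=o_p(\sqrt{r/T}).$$

Thus $\hat\Phi-\Phi=\Phi(BD-I)+\Phi BKD$, and $\|D\|\le\sqrt{2/T}$. Lemma 2 yields $\ell(\hat\Phi)\le\varrho_*(r/T)+o_p(\sqrt{r/T})$. This suffices because $\varrho_*(x)\ge c\sqrt x$ on $(0,1/2]$. □

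**PROOF OF THEOREM 2.** In each part we give a prior that lies in the stated class w.h.p., and bound the prior probability of success of an arbitrary sequence of estimators.

*(a)* Since $A$, $R$ and $\sigma$ are known, the data can be simulated from the random effects. We may therefore let the estimator observe those effects without noise. Assume that $r/T\to x\in[0,\infty]$.

*Case $0<x<1$.* Put $u_0=1-\varrho_*(x)$. On $[u_0,1]$ define

$$t(u)=1-(1-x)e^{H(u)},\qquad s(u)=u_0^2/u^2.$$

Then $t$ increases strictly from $0$ to $x$, and $s$ decreases strictly from $1$ to $u_0^2$. Let $t_b,s_b$ be their values at $u_0+b(1-u_0)/m$. With $\Psi$ and $\theta$ from Lemma 5, take

$$\Phi=\phi_0\begin{pmatrix}\Psi&0\\ \theta'&\sqrt{s_m}\end{pmatrix}. \tag{8}$$

The last row has norm $\phi_0$. By Lemma 5(a), w.h.p. (A3) holds and $\|\Phi^{-1}\|$ is bounded. Since $\kappa_n\to0$, w.h.p. $\Phi\in\mathscr F_n(r,\kappa_n)$.

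Observing the random effects amounts to observing $(\Psi Z,w)$. Also $\ell(\check\Phi)\ge\|\check\theta-\theta\|$, where $\check\theta$ consists of the first $r-1$ entries of $\check\varphi_r/\phi_0$. Lemmas 4 and 5 give

$$\ell(\check\Phi)^2\ge\sum_{b=1}^m\left(\frac1{s_{b-1}-s_b}+\frac{j_b+\delta}{t_b-t_{b-1}}\right)^{-1}-o_p(1). \tag{9}$$

To evaluate the sum, note that

$$-s'(u)=\frac{2u_0^2}{u^4}\,u,\qquad \frac{s(u)t'(u)}{1-t(u)}=\frac{2u_0^2}{u^4}\,(1-u).$$

The map $(p,q)\mapsto pq/(p+q)$ is homogeneous of degree one and extends continuously to the closed quadrant. So, as $\delta\to0$ and then $m\to\infty$, the sum in (9) converges as a Riemann sum to

$$\int_{u_0}^1\frac{2u_0^2}{u^4}\,u(1-u)\,du=(1-u_0)^2=\varrho_*(x)^2.$$

Choose $m$ and $\delta$ so that the sum exceeds $(1-\varepsilon/2)^2\varrho_*(x)^2$.

*Case $x\ge1$.* Choose $x'<1$ with $\varrho_*(x')>1-\varepsilon/2$. Supply extra realizations until there are $\lceil r/x'\rceil$, and apply the preceding case with $\varepsilon/2$.

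*Case $x=0$.* Use (8) with $\Psi=I$, one block, $\mu_1=\sqrt{r/T}$ and $s_1=1-\mu_1$. For large $n$ this prior lies in the class. By (F3), Lemma 4 applies with $M=Z$, $V=s_1I$ and $J_1=(1+\delta)T$, for any $\delta>0$. Since $1/\mu_1=o(T/r)$,

$$\ell(\check\Phi)^2\ge(1-o_p(1))\frac r{(1+\delta)T}.$$

The claim follows because $\varrho_*(r/T)^2\sim r/T$.

*A reduction for (b) and (c).* The statistic $U$ is sufficient, and its noise covariance satisfies $\sigma^2G^{-1}\succeq\omega^2I$, where $\omega^2=\sigma^2/(C_2n^\gamma)$. We may therefore let the estimator observe all entries of $\alpha_1,\dots,\alpha_T$ with independent $N(0,\omega^2)$ errors.

*(b)* By (a) we may assume that $T\ge r$. Fix $\delta\in(0,1)$, and choose $b_n>0$ with $\kappa_n/b_n^2\to0$ and $b_n^2T\to0$. Put $q=\lfloor(r-1)/2\rfloor$ and $p=r-1-q$. With $e_j$ the coordinate vectors, give $\Phi/\phi_0$ the rows

$$e_j'\ \ (j\le p),\qquad e_i'+b_ne_{p+i}'\ \ (i\le q),\qquad (0,\theta',\delta),$$

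where $\theta$ is uniform on the sphere of radius $\sqrt{1-\delta^2}$ in $\mathbb R^q$. Forward substitution gives $\|\Phi^{-1}\|\le C/(b_n\delta)$, so $\Phi$ lies in the class for large $n$.

Reveal the first $p$ rows and the last row of the random effects without noise. The middle rows then reduce to $\mathcal Y=\phi_0b_nZ+\omega N$, where $Z$ and $N$ are independent $q\times T$ standard Gaussian matrices. The last row, divided by $\phi_0$, is $w=Z'\theta+\delta z$, with $z$ standard Gaussian.

The matrix $M=\mathbb E(Z\mid\mathcal Y)$ has independent $N(0,\beta)$ entries, where $\beta=\phi_0^2b_n^2/(\phi_0^2b_n^2+\omega^2)\le Cb_n^2r$. Given $(\mathcal Y,\theta)$, $w$ is $N(M'\theta,V)$ with

$$V=\{(1-\beta)(1-\delta^2)+\delta^2\}I\succeq\delta^2I.$$

By (F3), Lemma 4 applies with $J_1=Cb_n^2rT/\delta^2=o(q)$. Hence $\ell(\check\Phi)^2\ge1-\delta^2-o_p(1)$, and $\delta$ is arbitrary.

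*(c)* Fix $\delta>0$. Put $k=\lceil\delta\psi_n\rceil$ and $r_0=(D_1+D_2)n^\gamma/2$. Draw a Poisson number, with mean $r_0/k\to\infty$, of disjoint groups of $k$ indices, placed uniformly at random. W.h.p. their total size $r$ satisfies (A1) and is below $L/2$; the complementary event contributes only $o(1)$ below.

Within each group let all rows of random effects equal $\phi_0z'$, where $z\sim N(0,I_T)$ is drawn independently for each group. The resulting $\Omega$ is singular. Replacing it by $\Omega+\iota_nI$, with $\iota_n\downarrow0$ fast enough, gives a member of $\mathscr F_n$ and changes the law of the data by $o(1)$ in total variation. So we may work with the singular version.

Put $c_0=(\gamma'-\gamma)/2$, and call a group *faint* if $\phi_0^2\|z\|^2\le c_0\omega^2\log n$. This event has probability of order $(n^{-\gamma}\log n)^{T/2}$. By Poisson thinning, the number $N_0$ of faint groups is Poisson with mean between $c/\delta$ and $C/\delta$, and it is independent of the other groups.

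We show that the faint groups cannot be detected, by the usual second moment method (see Baraud, 2002). Condition on the other groups, on $N_0$ and on the faint values. The faint groups occupy a uniform set $S$ of $s=kN_0$ indices among the $L'\ge L/2$ remaining ones. Let $\mathbb Q_1$ be the conditional law of the data, and $\mathbb Q_0$ the law with the faint groups erased. For an independent placement $S'$, the inner product of the two faint signals is at most $c_0\omega^2|S\cap S'|\log n$. Therefore

$$1+\chi^2(\mathbb Q_1,\mathbb Q_0)\le\mathbb E\,n^{c_0|S\cap S'|}\le\left(1+\frac{sn^{c_0}}{L'}\right)^s\le\exp\left(\frac{2s^2n^{c_0}}L\right).$$

The middle inequality follows by expanding over subsets $I\subseteq S'$ and using $\mathbb P(I\subseteq S)\le(s/L')^{|I|}$. Since $s^2=O_p(n^\gamma\log n)$, the right side tends to one in probability. Erasing the faint groups from the data thus changes the joint law of the data and $r$ by $o(1)$.

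After erasure, $N_0$ is independent of the data and of $r-kN_0$. Hence

$$\mathbb P(|\check r-r|<k/2)\le\max_i\mathbb P(N_0=i)+o(1)\le C\sqrt\delta+o(1).$$

Eventually $\delta_n\psi_n<k/2$, and $\delta$ is arbitrary. □

**PROOF OF COROLLARY 1.** By (3), $\varrho_*(1/c(\varrho))=\varrho$. Apply Theorem 1(i)–(iii) and Theorem 2(a), using the strict monotonicity of $\varrho_*$ on $(0,1]$. □

**PROOF OF THEOREM 3.** In (a), the vectors $O'X_t$ follow (1) in dimension $n(1-o(1))$, with basis matrix $O'R$. In (b), orthonormal contrasts of independent Gaussian vectors with a common law are independent and centred, with the same covariance. Theorem 1 applies in both cases. □
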